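\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Alternating minimization for covariance completion: sharp step-sizes and sharp convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partially known state statistics of a linear system can be completed by minimizing a logarithmic barrier plus a nuclear norm under a Lyapunov constraint. Zare, Chen, Jovanovi\'c, and Georgiou solve this problem with an alternating minimization algorithm (AMA). They prove the rate $O(1/k)$ for a fixed step-size that is exponentially small in the initial dual gap. We improve both the step-size and the rate without changing the algorithm. First, we show that a step-size of the order of the inverse square of the initial gap suffices, and that our threshold is optimal in the worst case up to a factor of eight. For one-point correlations this gives an explicit step-size and an iteration bound that is polynomial in the dimension. Second, we associate with every instance an integer $d$ that is at most the number of observed statistics. AMA converges linearly if $d=0$, which is the case for almost all data, and at the rate $O(k^{-1-1/(2^d-1)})$ otherwise. For every $d\ge1$ we construct an instance, in which only output variances are observed, where this rate is attained from an open set of initial conditions.
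\end{abstract}

\section{Introduction}

Stochastically forced linear models are widely used to describe fluctuations in systems, such as turbulent flows, that are too complex for direct control design. The generator of the linear dynamics is typically known, while the forcing is unknown and only some correlations have been measured. Building on the characterization of state covariances in~\cite{geo}, Zare, Chen, Jovanovi\'c, and Georgiou~\cite{zcjg} recover the missing correlations from a convex program that favors forcing with few input channels. They solve it with a version of Tseng's alternating minimization algorithm (AMA)~\cite{tse}, which costs $O(n^3)$ operations per iteration for a system with $n$ states.

AMA is a projected gradient method for the dual problem. The dual objective contains a logarithmic barrier, so its gradient is not globally Lipschitz, and in general it is not strongly concave. The convergence result of~\cite{zcjg} reflects both difficulties. It keeps the iterates away from the singularity by a sublevel-set argument, which makes the step-size exponentially small and the constant in the rate exponentially large. The rate itself is $O(1/k)$, although the reported experiments show linear convergence.

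Our first result removes the exponential. We show that the iterates stay much farther from the singularity than their objective values indicate. If $\delta$ is the initial dual gap, the factor $e^{-2\delta}$ in the admissible step-size can be replaced by $(2+4\delta)^{-2}$, and this order is optimal. Our second result determines the worst-case rate in terms of an integer that we call the defect. On every instance, convergence is linear or has an exponent strictly larger than one. We show that our exponent is attained for every value of the defect.

Linear convergence was later proved in~\cite{zmdgj} for a proximal gradient method applied to a related, strongly convex formulation. There the constraint imposed by the data is left to an outer loop, and the fixed step-size again comes from a sublevel set. For problems with spectral regularizers, linear convergence is known to follow from conditions of strict complementarity type~\cite{zs,cdz}; we assume no such condition. Faster rates are also available from other algorithms. Momentum gives $O(1/k^2)$ when a global Lipschitz constant exists~\cite{gosb}. Cutting-plane schemes for problems with a low-dimensional block~\cite{gag,fg} have polylogarithmic dependence on the accuracy, at a cost that grows with the size of that block. Our subject is AMA itself. The earlier ideas that enter our proofs are credited where they are used.

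Section~\ref{sec.problem} recalls the problem and describes the dual gap. Section~\ref{sec.step} treats the step-size and Section~\ref{sec.rate} treats the rate. Section~\ref{sec.example} gives the example that attains the rate, and Section~\ref{sec.conclusion} contains closing remarks. The more technical proofs are in the appendix.

\section{Covariance completion and its dual}
\label{sec.problem}

\subsection{The problem and the algorithm}

Let $\bbH^n$ be the real vector space of Hermitian matrices with $\inner{M}{N}=\trace(MN)$. We write $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_*$ for the Frobenius, spectral, and nuclear norms. The data are a Hurwitz matrix $A\in\mathbb C^{n\times n}$, an output matrix $C\in\mathbb C^{p\times n}$, a symmetric zero-one pattern $E$, observed correlations $G\in\bbH^p$, and a weight $\gamma>0$. Set
\[
\cA_1(X)=AX+XA^*,\qquad \cA_2(X)=(CXC^*)\circ E,
\]
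where $\circ$ is the entrywise product. The covariance completion problem of~\cite{zcjg} is
\begin{equation}
\underset{X,\,Z}{\text{minimize}}\ \ -\log\det X+\gamma\|Z\|_*
\quad\text{subject to}\quad \cA_1(X)+Z=0,\quad \cA_2(X)=G .
\tag{CC}\label{CC}
\end{equation}
Throughout, we assume that some $X\succ0$ satisfies $\cA_2(X)=G$. Let $\cR$ be the range of $\cA_2$. Its dimension $q$ is the number of independent real statistics. Let $\sigma$ be the operator norm of $\cA=(\cA_1,\cA_2)$.

For $Y=(Y_1,Y_2)\in\bbH^n\times\cR$, put $W(Y)=\cA_1^\dagger(Y_1)+\cA_2^\dagger(Y_2)$, where $\dagger$ denotes the adjoint. Up to a sign and a constant, the dual problem is to minimize
\[
f(Y)=-\log\det W(Y)+\inner{G}{Y_2}
\quad\text{over}\quad \cB=\{Y:\|Y_1\|_2\le\gamma\}.
\]
We call $Y$ \emph{feasible} if $Y\in\cB$ and $W(Y)\succ0$. As shown in~\cite{zcjg}, AMA is the iteration
\begin{equation}
X^k=W(Y^k)^{-1},\qquad
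Y^{k+1}=\Pi_\cB\big(Y^k-\rho_k\nabla f(Y^k)\big),
\label{ama}
\end{equation}
where $\nabla f(Y^k)=(-\cA_1(X^k),\,G-\cA_2(X^k))$ and the projection $\Pi_\cB$ clips the eigenvalues of $Y_1$ to $[-\gamma,\gamma]$. Our $X^k$ is called $X^{k+1}$ in~\cite{zcjg}. Restricting $Y_2$ to $\cR$ loses nothing, since the component orthogonal to $\cR$ affects neither $W$ nor $f$ and is never updated.

We call a run of~\eqref{ama} \emph{regular} if its iterates are feasible, $\rho_-:=\inf_k\rho_k>0$, and
\begin{equation}
f(Y^{k+1})\le f(Y^k)+\inner{\nabla f(Y^k)}{Y^{k+1}-Y^k}+\frac{1}{2\rho_k}\|Y^{k+1}-Y^k\|^2
\label{descent}
\end{equation}
for all $k$. Condition~\eqref{descent}, convexity of $f$, and the optimality condition for the projection give the standard inequality~\cite[Lemma 2.3]{bt}
\begin{equation}
2\rho_k\big(f(Y^{k+1})-f(V)\big)\le\|Y^k-V\|^2-\|Y^{k+1}-V\|^2
\quad\text{for all feasible }V.
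\label{three}
\end{equation}
In particular, $f(Y^k)$ is nonincreasing.

\subsection{The structure of the dual gap}

Since $A$ is Hurwitz, $\cA_1$ is invertible. After elimination of $Z$, the objective of~\eqref{CC} is thus coercive and strictly convex, and there is a unique solution $(\bar X,\bar Z)$. The optimality conditions provide $\bar Y\in\cB$ with
\begin{equation}
\bar W:=W(\bar Y)=\bar X^{-1},\qquad \inner{\bar Y_1}{\bar Z}=-\gamma\|\bar Z\|_* .
\label{kkt}
\end{equation}
Conversely, \eqref{kkt} certifies the optimality of a pair that satisfies the constraints of~\eqref{CC}. We write $\delta(Y)=f(Y)-f(\bar Y)$ for the dual gap and $\delta_k=\delta(Y^k)$.

Let $\omega(\lambda)=\lambda-1-\log\lambda$, and let $\Lambda(t)$ be the solution $\lambda\ge1$ of $\omega(\lambda)=t$. The function $\Lambda$ is increasing and concave, and $\omega(\lambda)\ge\lambda/2-1$. Hence
\begin{equation}
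\Lambda(2t)\le2\Lambda(t),\qquad \Lambda(t)\le2+2t .
\label{Lam}
\end{equation}
For $X,W\succ0$, define
\[
D(X,W)=\trace(XW)-\log\det(XW)-n .
\]
This is the sum of $\omega$ over the eigenvalues of $XW$, so
\begin{equation}
D(X,W)\le t\quad\Longrightarrow\quad X\preceq\Lambda(t)\,W^{-1}.
\label{order}
\end{equation}

The growth of the gap is governed by the quadratic form
\[
Q(V)=\|\bar X^{1/2}\,W(V)\,\bar X^{1/2}\|^2+\gamma^{-1}\|V_1|\bar Z|^{1/2}\|^2
\]
on $\bbH^n\times\cR$. Its kernel is
\[
\cN=\{V: W(V)=0,\ V_1\bar Z=0\}.
\]
We call $d=\dim\cN$ the \emph{defect} of the instance. An element of $\cN$ is determined by its second component, so $d\le q$.

\begin{lemma}
\label{lem.gap}
For every feasible $Y$,
\begin{equation}
\delta(Y)=D(\bar X,W(Y))+\inner{Y_1-\bar Y_1}{\bar Z},
\label{gap}
\end{equation}
where both terms are nonnegative, and
\begin{equation}
Q(Y-\bar Y)\le2\Lambda(\delta(Y))\,\delta(Y).
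\label{growth}
\end{equation}
The set of dual solutions is $\cS=(\bar Y+\cN)\cap\cB$, and the sublevel sets of $\delta$ in $\cB$ are compact.
\end{lemma}

Summing~\eqref{three} with $V\in\cS$ shows that a regular run satisfies
\begin{equation}
\delta_k\le\frac{\dist(Y^0,\cS)^2}{2\rho_-k}.
\label{basic}
\end{equation}
The run therefore has a cluster point in $\cS$. By~\eqref{three}, the distance to this point is nonincreasing, so $Y^k$ converges to it.

\section{Choice of the step-size}
\label{sec.step}

We now ask which fixed step-sizes give a regular run. The curvature of $f$ at $Y^k$ is at most $\sigma^2\|X^k\|_2^2$, so we need an upper bound on $X^k$. Monotonicity of the gap only gives $D(\bar X,W(Y^k))\le\delta_0$, which allows $X^k$ to exceed $\bar X$ by a factor $e^{\delta_0}$. We will instead bound a divergence in which $X^k$ is the \emph{first} argument.

\subsection{An inequality for the projected gradient method}

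The next lemma limits how steeply the objective can rise at the current iterate in the direction that points away from the initial condition.

\begin{lemma}
\label{lem.key}
Let $\varphi$ be a convex function with $L$-Lipschitz gradient on a Euclidean space, and let $\cB$ be a closed convex set. Let $Y^0\in\cB$ and $Y^{k+1}=\Pi_\cB(Y^k-\rho\nabla\varphi(Y^k))$, where $0<\rho\le1/L$. Then, for all $k$,
\[
\inner{\nabla\varphi(Y^k)}{Y^k-Y^0}\le\varphi(Y^0)-\varphi(Y^k).
\]
\end{lemma}

The proof combines two known properties of the method, namely monotonicity of the subgradient norm and a refined descent inequality~\cite{tv,cz}. What matters for us is that the conclusion involves neither $L$ nor the Euclidean norm.

\subsection{The admissible range of step-sizes}

\begin{theorem}
\label{thm.step}
(i) Let $Y^0$ be feasible, let $\delta\ge\delta(Y^0)$, and let
\begin{equation}
0<\rho\le\frac{1}{\sigma^2\,\Lambda(2\delta)^2\,\|X^0\|_2^2}.
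\label{step}
\end{equation}
Then the run of AMA with the fixed step-size $\rho$ is regular and converges to a dual solution. For all $k\ge1$,
\[
\Lambda(\delta)^{-1}\bar X\preceq X^k\preceq\Lambda(2\delta)\,X^0,
\qquad
\delta_k\le\frac{\dist(Y^0,\cS)^2}{2\rho k}.
\]

(ii) For every $\delta>0$ and $c>2$, there are an instance and a feasible $Y^0$ with $\delta(Y^0)\le\delta$ such that AMA with the fixed step-size
\[
\rho=\frac{c}{\sigma^2\,\Lambda(\delta)^2\,\|X^0\|_2^2}
\]
either produces an infeasible iterate or does not converge.
\end{theorem}

By~\eqref{Lam}, the two thresholds differ by a factor of at most eight.

\begin{IEEEproof}
(i) Let $b=\Lambda(2\delta)\|X^0\|_2$. Define $\psi(t)=-\log t$ for $t\ge1/b$, and extend $\psi$ to all $t<1/b$ by its second-order Taylor polynomial at $1/b$. Then $0<\psi''\le b^2$ and $\psi'<0$. Moreover, $\psi(t)\le-\log t$ for $t>0$, and $-\psi'(t)\le b$ if and only if $t\ge1/b$. Put
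\[
\varphi(Y)=\trace\psi(W(Y))+\inner{G}{Y_2}.
\]
The trace of a convex scalar function is convex on $\bbH^n$. Applying this to $\psi(t)$ and to $b^2t^2/2-\psi(t)$ shows that $\varphi$ is convex with a $\sigma^2b^2$-Lipschitz gradient. The values and gradients of $\varphi$ and $f$ agree on
\[
\Omega=\{Y:W(Y)\succeq I/b\}.
\]
Clearly $Y^0\in\Omega$. By~\eqref{gap} and~\eqref{order} we have $\bar X\preceq\Lambda(\delta)X^0$, so $\bar Y\in\Omega$ as well. Thus $\bar Y$ satisfies the first-order condition for minimizing $\varphi$ over $\cB$, and $\varphi(Y^0)-\min_\cB\varphi\le\delta$.

Let $\tilde Y^k$ be the projected gradient iterates for $\varphi$ with step-size $\rho$, started at $Y^0$. Put $W^k=W(\tilde Y^k)$ and $\tilde X^k=-\psi'(W^k)\succ0$. Lemma~\ref{lem.key} gives
\[
\varphi(Y^0)-\varphi(\tilde Y^k)-\inner{\nabla\varphi(\tilde Y^k)}{Y^0-\tilde Y^k}\le2\delta .
\]
The linear part of $\varphi$ cancels on the left, and we obtain
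\begin{equation}
-\log\det W^0+\inner{\tilde X^k}{W^0}-\trace\big(\psi(W^k)+\tilde X^kW^k\big)\le2\delta .
\label{breg}
\end{equation}
If $x=-\psi'(w)$, then $w$ minimizes $t\mapsto\psi(t)+xt$, so
\[
\psi(w)+xw\le\psi(1/x)+1\le\log x+1 .
\]
Applied to the eigenvalues of $W^k$, this turns~\eqref{breg} into $D(\tilde X^k,W^0)\le2\delta$. By~\eqref{order},
\[
\tilde X^k\preceq\Lambda(2\delta)X^0\preceq bI,
\]
and hence $\tilde Y^k\in\Omega$ for every $k$. By induction, $\tilde Y^k=Y^k$ and $\tilde X^k=X^k$. Condition~\eqref{descent} holds for $\varphi$, and therefore for $f$, so the run is regular. The lower bound on $X^k$ follows from $D(\bar X,W^k)\le\delta_k\le\delta$, and the rate is~\eqref{basic}.

(ii) Take $n=p=1$, $A=-a<0$, and $C=E=G=\gamma=1$. Then $\sigma^2=1+4a^2$, $\bar X=1$, and $\bar Y_1=-1$. Start from $Y_1^0=-1$ and $W(Y^0)=\lambda\in(1,\Lambda(\delta))$, so that $\delta(Y^0)=\omega(\lambda)\le\delta$. While the iterates are feasible, the projection keeps $Y_1^k=-1$, and $w_k=W(Y^k)$ obeys
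\[
w_{k+1}=w_k+\rho\,(1/w_k-1).
\]
Fix $\rho\in(2,c)$. The only fixed point, $w=1$, has multiplier $1-\rho<-1$, so a positive orbit converges only if it hits this point exactly. The map is at most two-to-one, and hence this happens for at most countably many $\lambda$. Choose $\lambda$ outside that set with $c\lambda^2>\rho\Lambda(\delta)^2$. Finally choose $a$ so that $\sigma^2=c\lambda^2/(\rho\Lambda(\delta)^2)$. Since $X^0=1/\lambda$, the step-size has the stated form.
\end{IEEEproof}

\subsection{Comparison with earlier step-size rules}

The convergence result of~\cite{zcjg} requires $\rho\le\sigma^{-2}\min\{\alpha^2,\,2\alpha^4/\beta^2\}$, where
\[
\beta=\sigma\|Y^0-\bar Y\|+\|\bar W\|_2,\qquad
\alpha=\beta^{1-n}\det W(Y^0)\;e^{-\inner{G}{Y_2^0}-\gamma\sqrt n\,\sigma_1\trace\bar X},
\]
and $\sigma_1$ is the operator norm of $\cA_1$. It is shown there that $\alpha\le1/\|X^0\|_2$. From~\eqref{kkt},
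\begin{equation}
\inner{G}{\bar Y_2}=n-\gamma\|\bar Z\|_* ,
\label{GY}
\end{equation}
and $\|\bar Z\|_*\le\sqrt n\,\sigma_1\trace\bar X$. Together with $\bar W\preceq\beta I$, this gives $\delta_0\le\log(\beta/\alpha)$. Every step-size allowed in~\cite{zcjg} therefore satisfies
\[
\rho\,\sigma^2\|X^0\|_2^2\le2e^{-2\delta_0},
\]
whereas Theorem~\ref{thm.step} allows $\rho\,\sigma^2\|X^0\|_2^2=(2+4\delta_0)^{-2}$. A better estimate of the Lipschitz constant on the sublevel set cannot remove the exponential. In the scalar example above, that set contains $w=e^{-\delta_0}$, where the curvature is at least $e^{2\delta_0}$.

Polynomial eigenvalue bounds along proximal gradient iterates are known for sparse inverse covariance estimation~\cite{gista}, where the variable is itself the argument of the determinant. Self-concordance is used in~\cite{tkc} to select step-sizes that change at every iteration. Closest in spirit is~\cite{lqtrj}, where monotonicity of the gradient norm justifies a fixed step-size for unconstrained functions whose Hessian is bounded in terms of their gradient. For $f$, a bound of that kind would bring in further constants that depend on $\cA$. Condition~\eqref{step} involves only $\sigma$, $\|X^0\|_2$, and $\delta$.

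\subsection{Computational complexity}

Any primal feasible point gives a computable value of $\delta$ by weak duality. Consider one-point correlations, for which $C=I$ and $E$ is block diagonal with blocks of ones. Then $G\succ0$ is itself a completion. Start from $Y^0=(0,G^{-1})$, so that $X^0=G$. By~\eqref{GY}, $\delta_0$ is the optimal value of~\eqref{CC} plus $\log\det G$. We may therefore take
\[
\delta=\gamma\|AG+GA^*\|_*,\qquad
\rho=\frac{1}{(1+4\|A\|_2^2)\,(2+4\delta)^2\,\|G\|_2^2}.
\]
Also, $\trace(G\bar W)=\inner{\cA_1(G)}{\bar Y_1}+\inner{G}{\bar Y_2}\le\delta+n$ and $\bar Y_2=\bar W-\cA_1^\dagger(\bar Y_1)$. Hence
\[
\|Y^0-\bar Y\|\le R:=(1+2\|A\|_2)\gamma\sqrt n+(2n+\delta)\|G^{-1}\|_2 .
\]
AMA thus reaches a gap $\epsilon$ within $\lceil R^2/(2\rho\epsilon)\rceil$ iterations. This bound is polynomial in $n$, $\gamma$, $\|A\|_2$, $\|G\|_2$, $\|G^{-1}\|_2$, and $1/\epsilon$. It involves neither the stability margin of $A$ nor the unknown solution.

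\section{Convergence analysis}
\label{sec.rate}

We now improve the exponent in~\eqref{basic} for all regular runs. These include the fixed step-sizes of Theorem~\ref{thm.step} and those of~\cite{zcjg}. They also include the Barzilai--Borwein variant in~\cite{zcjg}, with backtracking until the new iterate is feasible and~\eqref{descent} holds. Indeed, its iterates stay in a compact convex sublevel set, near which $\nabla f$ is Lipschitz. The trial steps are therefore bounded below, and all steps below a fixed threshold are accepted.

Inequality~\eqref{growth} controls the distance to the affine space $\bar Y+\cN$. Inside this space, $\cS$ is described by a linear matrix inequality in $d$ variables. We use Sturm's error bound~\cite{stu} in the following form, which counts variables.

\begin{lemma}
\label{lem.lmi}
Let $S$ be an affine map from $\mathbb R^d$ to Hermitian matrices such that $K=\{x:S(x)\succeq0\}$ is nonempty. Let $v(x)=\max\{0,-\lambda_{\min}(S(x))\}$. On every bounded set, $\dist(x,K)=O\big(v(x)^{2^{-d}}\big)$.
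\end{lemma}

The passage from an error bound to a rate follows a standard pattern; see, e.g.,~\cite{bnps}.

\begin{theorem}
\label{thm.rate}
Consider a regular run of AMA on an instance with defect $d$.

(i) If $d=0$ and $\mu>0$ is the smallest eigenvalue of $Q$, then
\[
\max\big\{\|Y^k-\bar Y\|^2,\ 2\rho_-\delta_{k+1}\big\}
\le\Big(1+\frac{\rho_-\mu}{\Lambda(\delta_0)}\Big)^{-k}\|Y^0-\bar Y\|^2 .
\]

(ii) If $d\ge1$, then $\delta_k=O\big(k^{-1-1/(2^d-1)}\big)$, with a constant that depends on the instance, $\delta_0$, and $\rho_-$.

In both cases, $\|X^k-\bar X\|^2=O(\delta_k)$.
\end{theorem}

\begin{IEEEproof}
Let $u_k=\dist(Y^k,\cS)^2$. Taking $V=\Pi_\cS(Y^k)$ in~\eqref{three} gives
\begin{equation}
u_k-u_{k+1}\ge2\rho_-\delta_{k+1}.
\label{rec}
\end{equation}
If $d=0$, then $\cS=\{\bar Y\}$ and~\eqref{growth} gives $2\delta_{k+1}\ge\mu u_{k+1}/\Lambda(\delta_0)$. This proves (i).

Let $d\ge1$ and $m=2^d$. By~\eqref{growth}, the projection $V$ of $Y^k$ onto $\bar Y+\cN$ satisfies $\|V-Y^k\|=O(\delta_k^{1/2})$. Since $Y^k\in\cB$, the inequality
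\[
\diag(\gamma I+V_1,\ \gamma I-V_1)\succeq0
\]
is violated by $O(\delta_k^{1/2})$. This inequality defines $\cS$ within $\bar Y+\cN$, so Lemma~\ref{lem.lmi} gives $u_k=O(\delta_k^{1/m})$. Now~\eqref{rec} yields $u_k\ge u_{k+1}+cu_{k+1}^m$ for some $c>0$. As long as $u_{k+1}>0$,
\[
u_{k+1}^{1-m}-u_k^{1-m}
\ge u_{k+1}^{1-m}\Big(1-\frac{1}{1+cu_{k+1}^{m-1}}\Big)
\ge\frac{c}{1+cu_0^{m-1}} .
\]
Hence $u_k=O(k^{-1/(m-1)})$. Summing~\eqref{rec} from $k$ to $2k-1$ gives $2\rho_-k\,\delta_{2k}\le u_k$, which proves (ii). Finally, \eqref{growth} gives $\|W(Y^k)-\bar W\|^2=O(\delta_k)$, and matrix inversion is Lipschitz on compact sets of positive definite matrices.
\end{IEEEproof}

The defect measures the failure of a transversality condition, much as degeneracy does in semidefinite programming~\cite{aho}. The usual dimension count shows that a positive defect is exceptional.

\begin{prop}
\label{prop.generic}
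Fix $A$, $C$, $E$, and $1\le j\le q$. The data $G$ for which the defect is at least $j$ for some $\gamma>0$ lie in a semialgebraic subset of $\cR$ of dimension at most $q-j$. In particular, for almost every feasible $G$, every regular run converges linearly for every $\gamma>0$.
\end{prop}

\section{An example that attains the rate}
\label{sec.example}

It is argued in~\cite{zcjg}, from the lack of strong convexity, that a fixed step-size cannot give a linear rate in general. By Proposition~\ref{prop.generic}, slow convergence requires special data. We now show that it occurs, at exactly the rate of Theorem~\ref{thm.rate}. The construction embeds a chain of tangencies, as in Sturm's example~\cite{stu}, into~\eqref{CC}. For alternating projections, an example that attains the corresponding bound at singularity degree two is given in~\cite{osw}.

Fix $d\ge1$, and label the standard basis of $\mathbb R^{2d+1}$ as $e_1,\dots,e_{d+1},h_1,\dots,h_d$. Let $\Theta$ be diagonal, with entry $\sqrt2$ at $e_1,\dots,e_d$ and entry $2$ elsewhere. Take $n=4d+2$, $\gamma=1$, and
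\[
A=\begin{bmatrix}-I&\Theta\\0&-I\end{bmatrix},\qquad
T=\begin{bmatrix}I&0\\-I&\Theta\end{bmatrix},\qquad
\bar X=\begin{bmatrix}\Theta^2/2&\Theta/2\\\Theta/2&I\end{bmatrix}.
\]
The system consists of $2d+1$ uncoupled cascades of two low-pass filters. For $j=1,\dots,d$, form the three pairs
\begin{equation}
(u,v)=(e_j,\ h_j+e_{j+1}),\qquad (h_j,\ e_j),\qquad (e_{j+1}-e_j,\ e_{j+1}).
\label{pairs}
\end{equation}
Each pair contributes the two rows $[\,u^*\ \ {\pm v^*}\,]\,T$ to $C$. Let $E=I$ and $G=\cA_2(\bar X)$. The data are thus the variances of $6d$ outputs.

\begin{theorem}
\label{thm.lower}
This instance has defect $d$. For every $\rho_+>0$, there is a nonempty open set of feasible initial conditions from which every regular run with $\rho_k\le\rho_+$ satisfies
\[
c_1\,k^{-1-1/(2^d-1)}\le\delta_k\le c_2\,k^{-1-1/(2^d-1)}\qquad\text{for all }k\ge1,
\]
with positive constants $c_1$ and $c_2$ that do not depend on $k$.
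\end{theorem}

Consequently, no single exponent larger than one holds for all instances. This is not an effect of ill-conditioned dynamics. The matrices $A$ and $\bar X$ are direct sums of two fixed kinds of $2\times2$ blocks, so the condition numbers of $\cA_1$ and $\bar X$ are bounded independently of $d$.

\section{Concluding remarks}
\label{sec.conclusion}

We have shown that AMA converges with a fixed step-size that is inversely quadratic in the initial gap, and that its worst-case rate is determined by the defect. Both statements are sharp over classes of instances, and a particular instance may allow larger steps or converge faster. The exact constant in the step-size threshold remains open. Theorem~\ref{thm.lower} also assumes bounded step-sizes, so it does not decide whether uncapped Barzilai--Borwein steps are faster on instances with positive defect.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem.gap}}

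Since $G=\cA_2(\bar X)$ and $\bar Z=-\cA_1(\bar X)$,
\[
\inner{G}{Y_2-\bar Y_2}=\inner{\bar X}{W(Y)-\bar W}+\inner{\bar Z}{Y_1-\bar Y_1}.
\]
This gives~\eqref{gap}. Write $\bar Z=\sum_iz_iv_iv_i^*$ with orthonormal $v_i$ and $z_i\ne0$. The matrices $P_i=\gamma I+\sgn(z_i)Y_1$ satisfy $0\preceq P_i\preceq2\gamma I$. By~\eqref{kkt},
\[
\inner{Y_1-\bar Y_1}{\bar Z}=\sum_i|z_i|\,v_i^*P_iv_i\ge\frac1{2\gamma}\sum_i|z_i|\,\|P_iv_i\|^2 .
\]
For $Y=\bar Y$ this shows that $\bar Y_1v_i=-\gamma\sgn(z_i)v_i$. In general, therefore, $\|P_iv_i\|=\|(Y_1-\bar Y_1)v_i\|$, and the right-hand side equals $\|(Y_1-\bar Y_1)|\bar Z|^{1/2}\|^2/(2\gamma)$.

Both terms of~\eqref{gap} are thus nonnegative, so the eigenvalues of $\bar XW(Y)$ are at most $\Lambda(\delta(Y))$. Moreover,
\[
\omega(\lambda)=\int_1^\lambda\frac{t-1}{t}\,dt\ge\frac{(\lambda-1)^2}{2\max\{1,\lambda\}} .
\]
Summing over these eigenvalues and adding the previous bound proves~\eqref{growth}.

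By~\eqref{growth}, every dual solution lies in $\bar Y+\cN$. By~\eqref{gap}, every point of $(\bar Y+\cN)\cap\cB$ is a solution. On a sublevel set, $Y_1$ is bounded and $W(Y)$ lies in a compact set of positive definite matrices. Compactness follows because $\cA_2^\dagger$ is injective on $\cR$.

\subsection*{Proof of Lemma~\ref{lem.key}}

For $j\ge1$, set
\[
v_j=Y^j-Y^{j-1},\qquad \nu_j=-v_j/\rho-\nabla\varphi(Y^{j-1}),\qquad s_j=\nabla\varphi(Y^j)+\nu_j .
\]
The vector $\nu_j$ is normal to $\cB$ at $Y^j$. Hence $\inner{\nu_j}{Y^j-V}\ge0$ for all $V\in\cB$, and $Y^j=\Pi_\cB(Y^j+\rho\nu_j)$. Since $\Pi_\cB$ is nonexpansive, $\|v_{j+1}\|\le\rho\|s_j\|$. The map $Y\mapsto Y-\rho\nabla\varphi(Y)$ is also nonexpansive, and its values at $Y^{j-1}$ and $Y^j$ differ by $\rho s_j$. Thus $\rho\|s_j\|\le\|v_j\|$, and $\|s_j\|$ is nonincreasing in $j$.

The standard lower bound for a convex function with $(1/\rho)$-Lipschitz gradient gives
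\begin{align*}
\varphi(Y^{j-1})-\varphi(Y^j)
&\ge-\inner{\nabla\varphi(Y^j)}{v_j}+\frac\rho2\|\nabla\varphi(Y^j)-\nabla\varphi(Y^{j-1})\|^2\\
&\ge-\inner{s_j}{v_j}+\frac\rho2\|s_j+v_j/\rho\|^2\\
&=\frac\rho2\|s_j\|^2+\frac1{2\rho}\|v_j\|^2\ \ge\ \|s_j\|\,\|v_j\| .
\end{align*}
Therefore, for $k\ge1$,
\[
\inner{\nabla\varphi(Y^k)}{Y^k-Y^0}
\le\inner{s_k}{Y^k-Y^0}
\le\sum_{j=1}^k\|s_k\|\,\|v_j\|
\le\sum_{j=1}^k\|s_j\|\,\|v_j\|
\le\varphi(Y^0)-\varphi(Y^k).
\]

\subsection*{Proof of Lemma~\ref{lem.lmi}}

We use induction on $d$; the case $d=0$ is trivial. Removing the common kernel of all the matrices $S(x)$ changes neither $K$ nor $v$. If nothing remains, then $K=\mathbb R^d$. We may thus assume that there is no common kernel.

Suppose that $S(x_0)\succeq cI$ for some $x_0$ and $c>0$. Then $(cx+v(x)x_0)/(c+v(x))\in K$, so $\dist(x,K)=O(v(x))$ on bounded sets. This implies the claim.

Otherwise, the range of $S$ can be separated from the positive definite cone. There is then a nonzero $U\succeq0$ for which $\inner{U}{S(x)}$ is a nonpositive constant. The constant is zero because $K$ is nonempty. For $P=S(x)+v(x)I\succeq0$,
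\[
\|PU\|^2\le\|P\|_2\,\|U\|_2\,\inner{U}{P}=O(v(x)),
\]
so $\|S(x)U\|=O(v(x)^{1/2})$. The affine space $\{x:S(x)U=0\}$ therefore contains $K$, and its dimension is at most $d-1$ since there is no common kernel. The projection $x'$ of $x$ onto this space satisfies $\|x-x'\|=O(v(x)^{1/2})$, and hence $v(x')=O(v(x)^{1/2})$. The induction hypothesis, applied at $x'$, finishes the proof.

\subsection*{Proof of Proposition~\ref{prop.generic}}

Let $\mathcal M_r$ be the set of $X\in\bbH^n$ for which $\cA_1(X)$ has rank $r$. Since $\cA_1$ is invertible, $\mathcal M_r$ is a semialgebraic manifold, and its normal space at $X$ is
\[
\{\cA_1^\dagger(V_1):V_1\in\bbH^n,\ V_1\,\cA_1(X)=0\}.
\]
Suppose that $\bar X\in\mathcal M_r$. A vector $V_2\in\cR$ is orthogonal to the image under $\cA_2$ of the tangent space at $\bar X$ exactly when $\cA_2^\dagger(V_2)$ is normal. This means that $(V_1,V_2)\in\cN$ for a necessarily unique $V_1$. The restriction of $\cA_2$ to $\mathcal M_r$ therefore has rank $q-d$ at $\bar X$.

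The set of points of $\mathcal M_r$ where this rank is at most $q-j$ is semialgebraic and does not depend on $\gamma$. Partition it into finitely many manifolds on each of which $\cA_2$ has constant rank. These ranks are at most $q-j$, so the image has dimension at most $q-j$. The union of the images over $r=0,\dots,n$ is the required set.

\subsection*{Proof of Theorem~\ref{thm.lower}}

\emph{The solution and the defect.} Direct multiplication shows that
\[
\bar Z=-\cA_1(\bar X)=\diag(0,2I),\qquad \bar Y_1=-\diag(2\Theta^{-2},I),\qquad \bar Y_2=0
\]
satisfy
\[
W(\bar Y)=\begin{bmatrix}4\Theta^{-2}&-2\Theta^{-1}\\-2\Theta^{-1}&2I\end{bmatrix}=\bar X^{-1}\succ0 .
\]
Also $\|\bar Y_1\|_2=1$ and $\inner{\bar Y_1}{\bar Z}=-\|\bar Z\|_*$, so~\eqref{kkt} holds.

The condition $V_1\bar Z=0$ means that $V_1=\diag(P,0)$, and then
\[
\cA_1^\dagger(V_1)=T^*\begin{bmatrix}0&P\\P&0\end{bmatrix}T .
\]
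The range of $\cA_2^\dagger$ consists of the matrices
\[
T^*\sum_{(u,v)}\begin{bmatrix}a_{uv}\,uu^*&b_{uv}\,uv^*\\b_{uv}\,vu^*&a_{uv}\,vv^*\end{bmatrix}T,
\]
where the sum is over the pairs~\eqref{pairs} and the coefficients are arbitrary real numbers. The $3d$ matrices $uu^*$ are linearly independent. The two displays therefore agree exactly when all $a_{uv}$ vanish and $P=\sum b_{uv}uv^*$.

Comparing the entries $(e_j,h_j)$ and $(e_j,e_{j+1})$ with their transposes shows that this sum is Hermitian exactly when, for each $j$, its three coefficients are equal. Hence $\cN$ has a basis $N_1,\dots,N_d$ whose first components are $\diag(P_j,0)$, where
\[
P_j=e_jh_j^*+h_je_j^*+e_{j+1}e_{j+1}^* .
\]
The defect is thus $d$, and the upper bound follows from Theorem~\ref{thm.rate}.

\emph{A curve along which the gap is small.} Let $m=2^d$ and $N_0=(\diag(e_1e_1^*,0),\,0)$. For $Y=\bar Y+\sum_{j=0}^dt_jN_j$, the matrix $I+Y_1$ is the direct sum of a zero block, the scalar $1/2+t_d$, and the blocks
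\begin{equation}
\begin{bmatrix}t_{j-1}&t_j\\t_j&1/2\end{bmatrix},\qquad j=1,\dots,d .
\label{blocks}
\end{equation}
Let $V(\tau)$ be the point with $t_d=\tau$ and $t_{j-1}=2t_j^2$ for all $j$. The blocks~\eqref{blocks} are then positive semidefinite. Since $I-\bar Y_1\succ0$ and $\bar W\succ0$, the point $V(\tau)$ is feasible for small $|\tau|$. The second term in~\eqref{gap} vanishes there, and $W(V(\tau))-\bar W=t_0W(N_0)$ with $t_0=O(\tau^m)$. Thus, for some $K>0$,
\begin{equation}
\delta(V(\tau))\le K\tau^{2m}.
\label{curve}
\end{equation}

Let $\tau(Y)$ be the real part of the $(e_d,h_d)$ entry in the upper left block of $Y_1$. This function is $1$-Lipschitz and equals $\tau$ at $V(\tau)$. Consider a feasible $Y$ with small gap $\delta$. By~\eqref{growth},
\[
Y=\bar Y+\sum_{j=1}^dt_jN_j+O(\delta^{1/2})
\]
for some $t_1,\dots,t_d$. The blocks~\eqref{blocks}, with $t_0=0$, are then positive semidefinite up to $O(\delta^{1/2})$. Hence $t_j^2=O(|t_{j-1}|+\delta^{1/2})$, and by induction $|t_j|=O(\delta^{2^{-j-1}})$. Since $\tau(Y)=t_d+O(\delta^{1/2})$ and $V(\tau)=\bar Y+\tau N_d+O(\tau^2)$, we obtain
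\begin{equation}
|\tau(Y)|=O(\delta^{1/(2m)}),\qquad \|Y-V(\tau(Y))\|=O(\delta^{1/m}).
\label{near}
\end{equation}

\emph{The iterates follow the curve.} Call a feasible $Y$ \emph{good} if $\delta(Y)<K(2\tau(Y))^{2m}$. By~\eqref{curve}, the good points with $\delta(Y)<\epsilon_0$ form a nonempty, relatively open subset of $\cB$. This subset has interior points because $\cB$ is convex with nonempty interior. We start at one of them, with $\epsilon_0$ sufficiently small in terms of $d$ and $\rho_+$. By~\eqref{near}, all the numbers $\tau_k=\tau(Y^k)$ are then small. Taking $V=Y^k$ in~\eqref{three} gives
\begin{equation}
\|Y^{k+1}-Y^k\|^2\le2\rho_+(\delta_k-\delta_{k+1}).
\label{length}
\end{equation}

Fix $k$. Let $j\le k$ be the last index for which $Y^j$ is good, and put $V=V(\tau_j)$. We claim that, for $j\le i\le k$,
\[
\|Y^i-V\|\le\|Y^j-V\|\qquad\text{and}\qquad|\tau_i|\ge|\tau_j|/2 .
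\]
This is clear for $i=j$. By~\eqref{near}, $\|Y^j-V\|=O(\tau_j^2)$. By~\eqref{length}, each later step has length $O(\delta_j^{1/2})=O(\tau_j^2)$. If the claim holds for $i-1$, then $\|Y^i-V\|=O(\tau_j^2)$, with a constant independent of $i$ and $j$. Hence $|\tau_i|\ge|\tau_j|/2$. As $Y^i$ is not good, $\delta_i\ge K\tau_j^{2m}\ge\delta(V)$. Now~\eqref{three} gives $\|Y^i-V\|\le\|Y^{i-1}-V\|$, which proves the claim. Consequently,
\begin{equation}
\delta_k\le\delta_j<K(4\tau_k)^{2m}\qquad\text{for every }k .
\label{valley}
\end{equation}
In particular, $\tau_k\ne0$.

\emph{The motion is slow.} By~\eqref{length}, \eqref{valley}, and the Cauchy--Schwarz inequality, there is a constant $K'$ such that
\[
|\tau_k-\tau_i|\le\sqrt{2\rho_+(k-i)\delta_i}\le K'\sqrt{k-i}\;|\tau_i|^m\qquad\text{for all }i<k .
\]
For small $\epsilon_0$, this implies $|\tau_{i+1}|\ge|\tau_i|/2$ for all $i$.

Suppose that $|\tau_k|\le|\tau_0|/2$, and let $i<k$ be the last index with $|\tau_i|\ge2|\tau_k|$. Then $|\tau_i|\le2|\tau_{i+1}|\le4|\tau_k|$, so
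\[
|\tau_k|\le|\tau_k-\tau_i|\le K'\sqrt k\,(4|\tau_k|)^m .
\]
Hence $|\tau_k|\ge c\,k^{-1/(2m-2)}$ for some $c>0$. After decreasing $c$, the same bound holds when $|\tau_k|>|\tau_0|/2$. The first estimate in~\eqref{near} now gives $\delta_k\ge c_1k^{-m/(m-1)}$, as required.

\end{document}
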